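# The Price of Convexity in Damping Noise-Folding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise of size $\eta$, present on a $k$-sparse signal before its compression from $N$ to $m$ dimensions, may reappear in the decoded vector with size $\eta\sqrt{N/m}$. Artina, Fornasier, and Peter proposed to damp this effect by minimizing a nonconvex selective potential. We ask whether a convex functional, invariant under permutations and sign changes, can do the same. For Gaussian encoders we prove that the smallest worst-case amplification of the noise achievable by such a functional is asymptotically

$$
\Big(\frac mN+\frac{(1-\vartheta)_+^2}{k+1}\Big)^{-1/2},\qquad \vartheta=\lim k\sqrt{\frac{2\log(N/k)}{m}}\ne1 .
$$

In particular, below $2k^2\log(N/k)$ measurements these functionals provide no damping at all, while a selective potential avoids any amplification as soon as $m\gg k\log(N/k)$. The lower bound persists when the functional is chosen with knowledge of the signal, and the Huber functional attains it. We also prove a lower bound of order $\min\{\sqrt k,\sqrt{N/m}\}$ for every encoder which identifies supports at a gap of optimal order.

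**Keywords:** noise folding, convex regularization, selective least $p$-powers, rearrangements, phase transitions.

**Mathematics Subject Classification:** 94A12, 90C25, 90C26, 60B20.

## 1 Introduction

When a signal is corrupted before it is measured, the encoder $A\in\mathbb R^{m\times N}$ collects the noise of $N$ entries in only $m$ numbers. The noise variance is thereby multiplied by $N/m$, an effect known as *noise-folding* [1]. Artina, Fornasier, and Peter [2] studied it deterministically. In the Euclidean case, their model is the class

$$
\mathcal S=\mathcal S^2_{\eta,k,r}:=\big\{x\in\mathbb R^N:\ \#S_r(x)\le k,\ \|x|_{S_r(x)^c}\|\le\eta\big\},\qquad S_r(x):=\{i:|x_i|>r\},
$$

where $r>\eta>0$, $1\le k<m$, and $\|\cdot\|$ is the $\ell_2$-norm. They considered decoders of the form

$$
\Delta_J(y):=\operatorname*{arg\,min}_{z\in\mathcal F(y)}J(z),\qquad \mathcal F(y):=\{z:Az=y\}.
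$$

They observed that $\ell_1$-minimization concentrates the noise on few entries, so that its output leaves the class $\mathcal S$. As a remedy they proposed a *selective* potential, which is quadratic on small entries and constant on large ones, and they gave conditions under which the output stays in the class [2, Theorem 4]. We quantify this damping property by the *amplification*

$$
D(J):=\sup\big\{\eta^{-1}\|z|_{S_r(x)^c}\|:\ x\in\mathcal S,\ z\in\Delta_J(Ax)\big\}.
$$

Vectors $x$ of norm $\eta$ in the row space of $A$ show that $D(J)\ge1$. Perfect damping means $D(J)=1$, and undamped folding corresponds to $D(J)=\sqrt{N/m}$.

The selective potential is nonconvex, which makes its minimization expensive. Yet spreading the noise evenly is something that convex functionals do well. It is therefore natural to ask whether nonconvexity is needed:

*How small can $D(J)$ be if $J$ is convex and shares the symmetries of $\mathcal S$, namely permutations and sign changes?*

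For Gaussian encoders, in the asymptotic regime (3) below, we prove that

$$
\inf_{J\text{ symmetric convex}}D(J)=(1+o(1))\,\mathcal D,\qquad
\mathcal D:=\Big(\frac mN+\frac{(1-\vartheta)_+^2}{k+1}\Big)^{-1/2},\tag{1}
$$

where $\vartheta$ is the limit of $k\sqrt{2\log(N/k)/m}$. There is thus a phase transition at $m=2k^2\log(N/k)$. For instance, if $N=m^3$, then $\mathcal D$ jumps from less than $m^{1/4}$ to $m$ as $\vartheta$ crosses $1$. On both sides, a selective potential has $D(J)=1$ once $r\ge4\eta\sqrt{N/m}$.

Let us explain the mechanism informally. Noise of norm $\eta$ can produce the same measurements as a spurious entry of height $\eta\sqrt{N/m}$. A convex decoder can shrink this entry only by shrinking the $k$ relevant entries as well, and whatever it removes must be compensated in the recovered noise. This accounts for the factor $\sqrt{k+1}$. Moreover, up to a fraction $\vartheta$ of the shrinkage leaks back into the spurious entry, so that for $\vartheta>1$ nothing is gained.

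For particular decoders, parts of this picture are known. The noise-blind estimates of [19], see also [6, 12], give $D(\|\cdot\|_1)=O(\sqrt{N/m})$. Multi-penalty regularization was proposed for noise-folding in [15] and analyzed in [10]. It amounts to the Huber functional, which turns out to be optimal in (1). For the Lasso, the leakage is governed by the exact recovery, or irrepresentable, condition [18, 20], which nonconvex penalties can avoid [14]. Our upper bound follows this line of analysis.

The main contribution is the lower bound, which has to exclude all symmetric convex functionals at once. Earlier obstructions for general convex penalties concern the risk of penalized least squares under random noise [4, 5], or the exact recovery of simultaneously structured signals [16]. In our problem the functional also decides how the noise is represented, so no quadratic data fidelity is given. To our knowledge, no lower bound on the damping achievable by general convex decoders was available.

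Section 2 collects two elementary facts. Section 3 treats arbitrary encoders. In Section 4 we prove (1), and in Section 5 we compare with selective and concave potentials.

## 2 Symmetric convex decoders

The encoder $A$ has rank $m$, columns $a_i$, and column submatrices $A_S$. We set

$$
h:=\sqrt{N/m},\qquad P:=A^T(AA^T)^{-1}A,
$$

so that $P$ is the orthogonal projection onto the row space. We write $z^\downarrow$ for the nonincreasing rearrangement of $(|z_i|)_i$. Recall that $\langle z,z'\rangle\le\langle z^\downarrow,z'^\downarrow\rangle$ and $\|z^\downarrow-z'^\downarrow\|\le\|z-z'\|$. Vectors indexed by a subset are extended by zero when convenient.

**Definition 1 (Symmetric convex functional).** We call $J:\mathbb R^N\to\mathbb R$ *symmetric convex* if it is convex, nonconstant, and invariant under all signed permutations of the coordinates.

Such a functional satisfies $J(\|z\|_\infty e_1)\le J(z)\le J(\|z\|_1e_1)$. Hence the even convex function $t\mapsto J(te_1)$ is nonconstant, $J$ is coercive, and $\Delta_J(y)$ is nonempty. Examples are the $\ell_p$-norms, the sorted $\ell_1$-norms, the elastic net, and the *Huber functional*

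$$
J_\tau(z):=\min_{u\in\mathbb R^N}\ \tfrac12\|z-u\|^2+\tau\|u\|_1,\qquad\tau>0.\tag{2}
$$

We do not require separability, and $J$ may depend on $A,\eta,k,r$.

**Lemma 1.** *Let $J$ be symmetric convex, $z\in\Delta_J(y)$, and $J(z)>J(0)$. Then there is a unit vector $\lambda\in\mathbb R^m$ such that $g=A^T\lambda$ satisfies*

1. *$\operatorname{sign}(z_i)g_i\ge|g_l|$ whenever $|z_i|>|z_l|$;*
2. *$\langle g|_T,z|_T\rangle=\langle(g|_T)^\downarrow,(z|_T)^\downarrow\rangle$ for every index set $T$.*

*Proof.* By optimality, $J$ has a subgradient at $z$ which is orthogonal to $\ker A$. It is nonzero because $J(z)>J(0)$, so it is a positive multiple of $g=A^T\lambda$ for a unit vector $\lambda$. For every signed permutation $\pi$ we have $J(\pi z)=J(z)$, and thus $\langle g,\pi z\rangle\le\langle g,z\rangle$.

Letting $\pi$ act within $T$ gives the second claim. Taking the reflections with normals $e_i\pm e_l$ gives $(z_i\pm z_l)(g_i\pm g_l)\ge0$, which implies the first. ∎

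The next lemma provides the noise which imitates a spurious entry.

**Lemma 2.** *Let $\#S\le k$, $\sigma\in\{\pm1\}^S$, $j\notin S$, $|H|\sqrt{P_{jj}}\le\eta$, and $M>r+\eta$. Then $x=M\sigma+HPe_j$ belongs to $\mathcal S$, satisfies $S_r(x)=S$, and has the same measurements as $x'=M\sigma+He_j$.*

*Proof.* We have $\|HPe_j\|=|H|\sqrt{P_{jj}}\le\eta<r$ and $AP=A$. ∎

## 3 Arbitrary encoders

We first show that, for some arrangement of any given signal, larger entries are decoded with larger errors. The exchange step in the proof is the usual one in the theory of reflection groups [7].

**Lemma 3.** *Let $J$ be symmetric convex and let $\xi$ be supported in $U$. There are a vector $x'$, obtained from $\xi$ by a signed permutation within $U$, and a minimizer $z\in\Delta_J(Ax')$, such that $b=x'-z$ satisfies*

$$
|b_i|\ge|b_j|\qquad\text{for all }i,j\in U\text{ with }|x'_i|>|x'_j|.
$$

*Proof.* Minimize $J(x'-b)$ jointly over the finitely many arrangements $x'$ and over $b\in\ker A$. Fix a minimizing $b$. Among the arrangements which attain the minimum with this $b$, choose one with the smallest $\|x'-b\|$. Then $z=x'-b\in\Delta_J(Ax')$.

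Let $R$ be the reflection with normal $\nu=e_i\pm e_j$, where $i,j\in U$ are distinct. Suppose that $\langle x',\nu\rangle\langle b,\nu\rangle<0$. Then $Rx'-b$ agrees with $z$ on $\nu^\perp$, and its component along $\nu$ is strictly smaller in absolute value. It therefore lies strictly between $z$ and $Rz$. This gives $J(Rx'-b)\le J(z)$ and $\|Rx'-b\|<\|z\|$, contrary to the choice of $x'$.

Hence $(x'_i\pm x'_j)(b_i\pm b_j)\ge0$ for both signs, and the claim follows. ∎

We shall use the restricted invertibility theorem of Spielman and Srivastava [17]. For $0<\varepsilon<1$, a nonzero matrix $L$ with $n$ columns contains $\lfloor\varepsilon^2\|L\|_F^2/\|L\|^2\rfloor$ columns which form a matrix with smallest singular value at least $(1-\varepsilon)\|L\|_F/\sqrt n$.

**Theorem 1.** *Let $I$ be a nonempty index set, and let $\alpha$ and $\bar\alpha$ be the mean and the maximum of $P_{ii}$ over $i\in I$. Assume that $k+1\le\varepsilon^2\alpha\,\#I$ for some $0<\varepsilon<1$. Then, for all $r>\eta>0$ and every symmetric convex $J$,*

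$$
D(J)\ge\Big(\bar\alpha+\frac{\bar\alpha}{(1-\varepsilon)^2\alpha\,(k+1)}\Big)^{-1/2}.
$$

*Proof.* The columns of $P$ indexed by $I$ form a matrix with $\|L\|\le1$ and $\|L\|_F^2=\alpha\,\#I$. Thus there is $U\subset I$ with $\#U=k+1$ such that $\|Pv\|\ge(1-\varepsilon)\sqrt\alpha\,\|v\|$ for all $v$ supported in $U$.

Let $H=\eta/\sqrt{\bar\alpha}$ and $M>\max\{H,r+\eta\}$. Apply Lemma 3 to the vector with entries $M,\dots,M,H$ on $U$. Let $j$ be the index with $|x'_j|=H$, and put $S=U\setminus\{j\}$. By Lemma 2, $z\in\Delta_J(Ax)$ for some $x\in\mathcal S$ with $S_r(x)=S$.

Since $Pb=0$ and $b|_{U^c}=-z|_{U^c}$, we obtain

$$
\|z|_{U^c}\|\ge\|P(b|_U)\|\ge(1-\varepsilon)\sqrt{\alpha(k+1)}\,|b_j|.
$$

By the Cauchy–Schwarz inequality,

$$
\frac{\eta}{\sqrt{\bar\alpha}}\le|z_j|+|b_j|\le\Big(1+\frac1{(1-\varepsilon)^2\alpha(k+1)}\Big)^{1/2}\|z|_{S^c}\|.\qquad∎
$$

**Corollary 1.** *Assume that $Ax$ determines $S_r(x)$ for all $x\in\mathcal S$, that $r\le C\eta\sqrt{N/m}$, and that $k+1\le m/(8C^2)$. Then every symmetric convex $J$ satisfies*

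$$
D(J)\ge\Big(\frac{2m}N+\frac{8C^2}{k+1}\Big)^{-1/2}.
$$

*Proof.* If $P_{jj}<\eta^2/r^2$ for some $j$, choose $H>r$ with $H\sqrt{P_{jj}}\le\eta$. Then $HPe_j$ and $He_j$ lie in $\mathcal S$ and have the same measurements but different sets $S_r$, which is excluded. Hence $P_{jj}\ge\eta^2/r^2\ge m/(C^2N)$ for all $j$.

As $P$ has trace $m$, the set $I=\{i:P_{ii}\le2m/N\}$ has at least $N/2$ elements. Apply Theorem 1 with $\varepsilon=1/2$. ∎

**Remark 1.** We add two comments on the scope of these results.

(i) The last proof shows that support identification always requires $r\ge\eta\sqrt{N/m}$. Corollary 1 thus covers all encoders whose gap $r/\eta$ is of optimal order.

(ii) For a tight frame with columns of equal norm, Theorem 1 applies with $\alpha=\bar\alpha=m/N$. For subsampled orthonormal cosine transforms, as in the experiments of [2], it applies with $\alpha=m/N$ and $\bar\alpha\le2m/N$.

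## 4 Gaussian encoders

From now on, $A$ has independent $\mathcal N(0,1/m)$ entries. We let $m\to\infty$ and assume

$$
\frac Nm\to\infty,\quad \log N\le m^{1/7},\quad \frac{k\log(N/k)}m\to0,\quad k\sqrt{\frac{2\log(N/k)}m}\to\vartheta\in[0,\infty]\setminus\{1\}.\tag{3}
$$

"With high probability" means with probability tending to one. All terms $o(1)$ are bounded by deterministic null sequences, independent of the signal, the functional, $r$, and $\eta$. By scaling we may take $\eta=1$ in the proofs.

### 4.1 Basic properties

Let $\tilde A:=h(AA^T)^{-1/2}A$, with columns $\tilde a_i$. Then $\tilde A^T\tilde A=h^2P$.

**Lemma 4.** *There are integers $\ell$ with $\ell/k\to\infty$ such that the following statements hold with high probability.*

1. *The $m$ singular values of $A$ lie in $[h-2,h+2]$.*
2. *Both $\|Av\|$ and $\|\tilde Av\|$ equal $(1+o(1))\|v\|$ for all $\ell$-sparse $v$. In particular $P_{jj}=(1+o(1))h^{-2}$. Moreover,*
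$$
\|v\|\le(1+o(1))\|\tilde Av\|+3\ell^{-1/2}\|v\|_1\qquad\text{for all }v\in\mathbb R^N.\tag{4}
$$
3. *If $\vartheta<\infty$, then $\|\tilde A_S^\dagger\tilde a_j\|_1\le\vartheta+o(1)$ whenever $\#S\le k$ and $j\notin S$.*
4. *If $\vartheta<\infty$, then $\|A_S^\dagger a_1\|_1\ge\vartheta-o(1)$ for some $S\not\ni1$ with $\#S=k$.*

*Proof.* Choose $\ell$ with $\ell/k\to\infty$ and $\ell\log(eN/\ell)=o(m)$. The first statement and the restricted isometry property of $A$ are standard [9, Chapter 9]. The latter passes to $\tilde A$ because $\|h(AA^T)^{-1/2}-I\|=o(1)$. For (4), split $v$ into blocks $v_0,v_1,\dots$ of $\ell$ entries of decreasing magnitude, and use $\sum_{i\ge1}\|v_i\|\le\ell^{-1/2}\|v\|_1$.

Let $\vartheta<\infty$, so that $k=o(\sqrt m)$. Let $G$ be standard Gaussian in $\mathbb R^{N-1}$, and put $t=\sqrt{2\log(N/k)}$. We have $\mathbb E\sum_i(|G_i|-t)_+^2\le Ne^{-t^2/2}=k$. By Gaussian concentration, with probability at least $1-N^{-2}$,

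$$
\max_{\#S\le k}\|G|_S\|\le\sqrt k\,(t+1)+2\sqrt{\log N}=(\vartheta+o(1))\sqrt{m/k}.\tag{5}
$$

For fixed $j$, the vector $(h^2P_{ij})_{i\ne j}$ is rotation invariant, so its direction is distributed as $G/\|G\|$. Its norm is at most $h^2\sqrt{P_{jj}}=(1+o(1))h$. Also, $\|G\|\ge(1-o(1))\sqrt N$ with probability at least $1-N^{-2}$. By (5) and a union bound over $j$, we get $\sqrt k\,\|\tilde A_S^T\tilde a_j\|\le\vartheta+o(1)$ for all $\#S\le k$ and $j\notin S$. The third statement follows, since $\|(\tilde A_S^T\tilde A_S)^{-1}\|=1+o(1)$.

The last statement is trivial if $\vartheta=0$. Otherwise, note that given $a_1$ the numbers $\langle a_i,a_1\rangle$, $i\ge2$, are independent $\mathcal N(0,\|a_1\|^2/m)$. Let $S$ index the $k$ largest in absolute value, and put $\xi=A_S^Ta_1$.

For fixed $\varepsilon\in(0,1)$, the number of indices with $|G_i|>(1-\varepsilon)t$ is binomial with mean $\gg k$. Hence $\|\xi\|_1\ge\vartheta-o(1)$ with high probability. By (5), $\sqrt k\,\|\xi\|=O(1)$. Therefore $\|A_S^\dagger a_1-\xi\|_1\le\sqrt k\,\|(A_S^TA_S)^{-1}-I\|\,\|\xi\|=o(1)$. ∎

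### 4.2 The measurements of the recovered noise

Let $n=N-k-1$, and put $\bar g:=\mathbb E\,g^\downarrow$ for $g\sim\mathcal N(0,I_n/m)$. Note that $\|\bar g\|\le h$. The following lemma says that all the certificates of Lemma 1 have nearly the same rearrangement. Much more general results of this type are proved in [3].

**Lemma 5.** *With high probability, $\|(A_{U^c}^T\lambda)^\downarrow-\bar g\|\le4\sqrt{\log N}$ for all $U$ with $\#U=k+1$ and all unit vectors $\lambda$.*

*Proof.* The half-normal law has hazard rate at least $\sqrt{2/\pi}$. It is therefore the image of the standard exponential law under an increasing $\sqrt{\pi/2}$-Lipschitz map. By Rényi's representation, the $i$-th largest of $n$ independent exponentials has variance $\sum_{l=i}^nl^{-2}\le2/i$. Consequently

$$
\mathbb E\|g^\downarrow-\bar g\|^2\le\pi(1+\log n)/m\le1
$$

for large $m$.

The function $g\mapsto\|g^\downarrow-\bar g\|$ is $1$-Lipschitz. For fixed $U$ and $\lambda$, the quantity in question thus exceeds $1+3\sqrt{\log N}$ with probability at most $N^{-9m/2}$. Take a union bound over the at most $N^m$ sets $U$ and over a $1/N$-net of the sphere with at most $(3N)^m$ points. Since $\|A\|\le N$ with high probability, passing from the net to the sphere adds at most $1$. ∎

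The next lemma is the main step. It states that the measurements of the recovered noise have almost no positive component in a direction in which the certificate is negative. The proof leaves out one row of the encoder, a device familiar from high-dimensional regression [8]. Lemma 5 allows us to apply it to all functionals simultaneously.

**Lemma 6.** *Let $k\le\sqrt m$. For each $U\ni1$ with $\#U=k+1$, let $v_U$ be a unit vector in $V_U:=\operatorname{range}A_U$ which depends measurably on $A_U$ only. With high probability, the following holds for all such $U$, all $f\in\mathbb R^{U^c}$, and all unit vectors $\lambda$. If $g=A_{U^c}^T\lambda$ and*

$$
Af\in V_U,\qquad\langle g,f\rangle=\langle g^\downarrow,f^\downarrow\rangle,\qquad\langle\lambda,v_U\rangle\le-\frac1{4\sqrt m\log m},\tag{6}
$$

*then $\langle Af,v_U\rangle\le2\|f\|/\log m$.*

*Proof.* Fix $U$, write $v=v_U$, and decompose

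$$
A_{U^c}=B+v\gamma^T,\qquad B=(I-vv^T)A_{U^c},\qquad\gamma=A_{U^c}^Tv.
$$

Conditionally on $A_U$ and $B$, the vector $\gamma$ has law $\mathcal N(0,I_n/m)$, and the set

$$
\mathcal K:=\{f\in\mathbb R^{U^c}:\ \|f\|=1,\ Bf\in V_U,\ \|Bf\|\le N\}
$$

is deterministic. Put $\varepsilon=m^{-2/3}$. We partition $\mathcal K$ into cells such that any two elements $f,f_0$ of one cell satisfy

$$
\|f^\downarrow-f_0^\downarrow\|\le\varepsilon,\qquad|\langle\bar g,f^\downarrow-f_0^\downarrow\rangle|\le\varepsilon,\qquad\|Bf-Bf_0\|\le\varepsilon.\tag{7}
$$

For the first requirement, replace the entries of $f^\downarrow$ below $\varepsilon/(4\sqrt N)$ by zero, and round the others down to powers of $1+\varepsilon/4$. This moves $f^\downarrow$ by at most $\varepsilon/2$. The rounded vector is monotone, so it is determined by the number of its entries on each of $O(\varepsilon^{-1}\log N)$ levels. There are thus $\exp(O(\varepsilon^{-1}\log^2N))$ possibilities.

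The second requirement multiplies the number of cells by at most $N^2$. The third multiplies it by at most $(1+4N/\varepsilon)^{k+1}$, because $\dim V_U\le k+1$. By (3), the total number of cells is $\exp(O(m^{20/21}))$.

Choose one representative $f_0$ in each nonempty cell, without reference to $\gamma$. For each of them,

$$
\langle\gamma,f_0\rangle\le1/\log m\tag{8}
$$

fails with probability at most $\exp(-m/(2\log^2m))$. There are at most $N^k$ sets $U$. Hence, with high probability, (8) holds for all $U$ and all representatives. We also assume the conclusion of Lemma 5 and $\|A\|\le N$.

Now let $f$ and $\lambda$ satisfy (6). We may assume $\|f\|=1$. Then $f\in\mathcal K$, and we let $f_0$ be its representative. By (6), the rearrangement inequality, (7), and Lemma 5,

$$
\langle g,f-f_0\rangle\ge\langle g^\downarrow,f^\downarrow-f_0^\downarrow\rangle\ge-\varepsilon\big(1+4\sqrt{\log N}\big).
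$$

On the other hand,

$$
\langle g,f-f_0\rangle=\langle\lambda,B(f-f_0)\rangle+\langle\lambda,v\rangle\langle\gamma,f-f_0\rangle\le\varepsilon+\langle\lambda,v\rangle\langle\gamma,f-f_0\rangle.
$$

With the last condition in (6), these two estimates give

$$
\langle\gamma,f-f_0\rangle\le4\sqrt m\,(\log m)\,\varepsilon\big(2+4\sqrt{\log N}\big)=O(m^{-2/21}\log m).
$$

Adding (8), we obtain $\langle Af,v\rangle=\langle\gamma,f\rangle\le2/\log m$ for large $m$. ∎

### 4.3 The lower bound

**Theorem 2.** *Assume (3). With high probability there are a set $S\not\ni1$ with $1\le\#S\le k$ and signs $\sigma\in\{\pm1\}^S$ with the following property. For all $r>\eta>0$ and $M\ge r+10h^2\eta$, the signal*

$$
x=M\sigma+\eta\,Pe_1/\|Pe_1\|
$$

*belongs to $\mathcal S$ and has $S_r(x)=S$. For every symmetric convex $J$, every $z\in\Delta_J(Ax)$ with $J(z)>J(0)$ satisfies*

$$
\|z|_{S^c}\|\ge(1-o(1))\,\mathcal D\,\eta.
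$$

*In particular, $D(J)\ge(1-o(1))\mathcal D$ for all symmetric convex $J$ simultaneously.*

*Proof.* If $\vartheta>2$, we decrease $k$ so that $\vartheta=2$. This shrinks the class and leaves $\mathcal D=h$ unchanged. We may therefore assume that $\vartheta<\infty$ and $k\le\sqrt m$.

*Step 1: the direction.* Let $\kappa=1/\log m$. For any $S\not\ni1$ with $\#S=k$, put $U=S\cup\{1\}$ and $c=A_S^\dagger a_1$. Let $\sigma=\operatorname{sign}(c)$, with $\operatorname{sign}(0)=1$, and define

$$
\mu:=(1+\kappa-\|c\|_1)_+,\qquad c':=c+\frac\mu k\sigma,\qquad\hat v:=a_1-A_Sc',\qquad v_U:=\hat v/\|\hat v\|.
$$

Then $\sigma_ic'_i\ge0$ for all $i\in S$, and $\|c'\|_1\ge1+\kappa$. We work on the events of Lemma 4 and of Lemma 6 for this family $v_U$.

Fix the set $S$ given by Lemma 4(4). We have

$$
\mu\le1-\vartheta+o(1)\ \text{ if }\vartheta<1,\qquad\mu=0\ \text{ if }\vartheta>1.\tag{9}
$$

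Let $Q$ be the orthogonal projection onto $(\operatorname{range}A_S)^\perp$. Then

$$
\hat v=Qa_1-\frac\mu kA_S\sigma,\qquad\|Qa_1\|=1+o(1),\qquad\|A_S\sigma\|=(1+o(1))\sqrt k,\tag{10}
$$

by Lemma 4(2). In particular $1/2\le\|\hat v\|\le2$.

By Lemma 2, $x\in\mathcal S$, $S_r(x)=S$, and $Ax=Ax'$, where $x'=M\sigma+He_1$ and $H=P_{11}^{-1/2}=(1+o(1))h$.

*Step 2: the certificate is negative in this direction.* Since $\mathcal D\le h$, we may assume $\|z|_{S^c}\|\le h$. From $A(z-x)=0$ we get

$$
\|(z-x)|_S\|\le2\|A\|\,\|(z-x)|_{S^c}\|\le2(h+2)(h+1)\le8h^2.
$$

Hence $\sigma_iz_i\ge M-1-8h^2>h\ge|z_l|$ for all $i\in S$ and $l\notin S$.

Let $\lambda$ and $g=A^T\lambda$ be given by Lemma 1. Then

$$
g_0:=\min_{i\in S}\sigma_ig_i\ \ge\ \|g|_{S^c}\|_\infty\ \ge\ \frac1{2\sqrt m},
$$

where the last inequality follows from $\|g|_{S^c}\|^2\ge(h-2)^2-2$. Consequently

$$
\langle\lambda,\hat v\rangle=g_1-\langle c',g|_S\rangle\le g_0-(1+\kappa)g_0\le-\frac\kappa{2\sqrt m}.
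$$

This gives the third condition in (6).

Put $f=z|_{U^c}$ and $w=Af$. Then $w=A((x'-z)|_U)\in V_U$, and the second condition in (6) holds by Lemma 1(2). Lemma 6 yields

$$
\langle w,\hat v\rangle\le4\|f\|/\log m.\tag{11}
$$

*Step 3: conclusion.* We have $Qw=(H-z_1)Qa_1$. With $\beta:=(H-z_1)\|Qa_1\|$, it follows that $\|w\|^2=\beta^2+\|(I-Q)w\|^2$. By (10) and (11),

$$
\beta':=\beta-\frac{5\|f\|}{\log m}\le\omega\,\|(I-Q)w\|,\qquad\omega=(1+o(1))\frac\mu{\sqrt k}.
$$

If $\beta'>0$, then $(1+\omega^2)\beta'^2\le\omega^2\|w\|^2$. In any case, $\beta'\le\omega'\|w\|$ with $\omega'=\omega/\sqrt{1+\omega^2}$.

Since $\|w\|\le(h+2)\|f\|$, we obtain

$$
H\le|z_1|+\big((1+o(1))\,\omega'h+o(1)\big)\|f\|.
$$

The Cauchy–Schwarz inequality and $\|z|_{S^c}\|^2=z_1^2+\|f\|^2$ give

$$
h^2\le(1+o(1))(1+\omega'^2h^2)\,\|z|_{S^c}\|^2.
$$

If $\vartheta>1$, then $\omega'=0$. If $\vartheta<1$, then by (9)

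$$
\omega'^2\le(1+o(1))\frac{(1-\vartheta)^2}{k+(1-\vartheta)^2}=(1+o(1))\frac{(1-\vartheta)^2}{k+1},
$$

because $\vartheta=0$ or $k\to\infty$. This proves the estimate.

Finally, any given $J$ is coercive, and $\|Ax\|\to\infty$ as $M\to\infty$. The condition $J(z)>J(0)$ therefore holds for large $M$, and the bound on $D(J)$ follows. ∎

**Remark 2.** One signal defeats all functionals at once. Thus no rule for choosing $J$ from the data, or even from $x$ itself, improves the bound, provided that $J(z)>J(0)$. This proviso only excludes functionals which are flat enough to attain their global minimum at $z$. The size of $M$ serves only to ensure that $z$ has its largest entries on $S$, with the correct signs.

### 4.4 The result for the Huber functional

**Theorem 3.** *Assume (3). There is $\tau>0$, independent of $A$ and $r$, such that $D(J_\tau)\le(1+o(1))\mathcal D$ with high probability.*

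*Proof.* Let $x\in\mathcal S$, $S=S_r(x)$, and $z\in\Delta_{J_\tau}(Ax)$. Minimizing in (2) jointly over $z$ and $u$, we find $z=u+P(x-u)$, where $u$ minimizes

$$
\tfrac12\|\tilde A(x-u)\|^2+s\|u\|_1,\qquad s:=h^2\tau.
$$

Put $\rho=\tilde A(x-u)$ and $e=\tilde A(x|_{S^c})$, so that $\|e\|\le h$. For some $\zeta\in\partial\|u\|_1$, the optimality condition gives

$$
\tilde A^T\rho=s\zeta,\qquad z=u+\tau\zeta,\qquad\|\tau\zeta\|=\|\rho\|/h.\tag{12}
$$

*A small parameter.* Take $s=h(k\ell)^{-1/4}$ and let $b=u-x|_S$. Then $\tilde Ab=e-\rho$ and $\langle\zeta,b\rangle\ge\|b\|_1-2\sqrt k\|b\|$. Hence

$$
\|\tilde Ab\|^2+s\|b\|_1\le h\|\tilde Ab\|+2s\sqrt k\,\|b\|.
$$

We insert (4) and use $k/\ell\to0$ and $s\sqrt k=o(h)$. This yields

$$
\|\tilde Ab\|^2+\tfrac s2\|b\|_1\le(1+o(1))\,h\|\tilde Ab\|.
$$

Therefore $\|\tilde Ab\|\le(1+o(1))h$ and $\ell^{-1/2}\|b\|_1=O(h(k/\ell)^{1/4})=o(h)$. By (4) again,

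$$
\|u-x|_S\|\le(1+o(1))h.\tag{13}
$$

As $\|\rho\|\le3h$, (12) gives $\|z|_{S^c}\|\le(1+o(1))h$. This proves the theorem if $\vartheta>1$ or $k>h^2\ell^{1/4}$, since then $\mathcal D=(1+o(1))h$.

*A large parameter.* Let now $\vartheta<1$ and $k\le h^2\ell^{1/4}$. Let $\vartheta'=\vartheta+o(1)$ be the bound in Lemma 4(3), and let $1+\delta=1+o(1)$ bound the column norms of $\tilde A$. We choose

$$
\chi:=\frac{1-\vartheta'}{1+\delta},\qquad s:=\frac{h\chi}{\chi^2+k/h^2}.
$$

Then $\chi s\le h$ and $h/s=O(\ell^{1/4})$.

Let $Q$ be the orthogonal projection onto $(\operatorname{range}\tilde A_S)^\perp$, and set

$$
u'=u|_{S^c},\qquad c=\tilde A_S^\dagger\tilde Au',\qquad d=Q\tilde Au'=\tilde A(u'-c).
$$

We have $\|c\|_1\le\vartheta'\|u'\|_1$ and $Q\rho=Qe-d$. Thus

$$
(1-\vartheta')s\|u'\|_1\le s\langle\zeta,u'-c\rangle=\langle Q\rho,d\rangle\le\|d\|\,(h-\|d\|).\tag{14}
$$

We draw three consequences from (14).

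- Since $\|d\|\le(1+\delta)\|u'\|_1$, we have $\|d\|\le h-\chi s$.
- We have $\|u'\|_1=O(\ell^{1/4})\|d\|$ and $\tau\|u'\|_1=O(\|d\|/h)$. Applying (4) to $u'-c$ then gives $\|u'\|\le(1+o(1))\|d\|$.
- Since $\langle Q\rho,d\rangle\ge0$, we have $\|Q\rho\|\le\|Q\rho+d\|\le h$.

Moreover, $\|(I-Q)\rho\|\le(1+o(1))\|\tilde A_S^T\rho\|\le(1+o(1))s\sqrt k$. Inserting these bounds into (12), we obtain

$$
\|z|_{S^c}\|^2\le\|u'\|^2+2\tau\|u'\|_1+\frac{\|\rho\|^2}{h^2}\le(1+o(1))\Big((h-\chi s)^2+\frac{ks^2}{h^2}+1\Big).
$$

With $K=k/\chi^2$, the last bracket equals

$$
\frac{Kh^2}{K+h^2}+1=(1+o(1))\Big(\frac1{h^2}+\frac1{K+1}\Big)^{-1}.
$$

As $\vartheta=0$ or $k\to\infty$, we have $K+1=(1+o(1))(k+1)/(1-\vartheta)^2$, and the proof is complete. ∎

Theorems 2 and 3 together prove (1).

**Remark 3.** Formula (1) has two further consequences.

(i) For $\vartheta=0$ it agrees with Theorem 1, which is therefore asymptotically sharp, including its constant.

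(ii) Reducing the amplification by a fixed factor below $\sqrt{N/m}$ requires both $m\gtrsim k^2\log(N/k)$ and $m\lesssim N/k$. If $k^3\log(N/k)\gg N$, no number of measurements in the regime (3) meets both conditions.

## 5 The need for selectivity

For comparison, we verify that the same encoders admit perfect damping. This is a variant of [2, Theorem 4]. We truncate the potential at $2\eta$ instead of $r$, which lets us dispense with the minimal-support hypothesis made there.

**Theorem 4.** *Assume (3), let $r\ge4\eta\sqrt{N/m}$, and let $J(z)=\sum_i\min\{z_i^2,4\eta^2\}$. Then $D(J)=1$ with high probability.*

*Proof.* Minimizers exist, because the problem reduces to finitely many least squares problems. Let $x\in\mathcal S$, $S=S_r(x)$, and $z\in\Delta_J(Ax)$. Put $T=\{i:|z_i|>2\}$ and $q=\#(S\setminus T)$. The inequality $J(z)\le J(x)$ gives

$$
4\,\#T+\|z|_{T^c}\|^2\le4\,\#S+1.
$$

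Hence $\#T\le\#S$ and $\|z|_{T^c}\|^2\le1+4q$. If $q\ge1$, Lemma 4 yields

$$
(1-o(1))\,r\sqrt q\le\|A(x|_S-z|_T)\|=\|A(z|_{T^c}-x|_{S^c})\|\le(h+2)(1+\sqrt5)\sqrt q,
$$

which contradicts $r\ge4h$. Thus $T=S$ and $\|z|_{S^c}\|\le1$. ∎

**Remark 4.** We close with some comments on the meaning and the limits of these results.

(i) Concave potentials do not damp either. Let $J(z)=\sum_i\phi(|z_i|)$, where $\phi\not\equiv0$ is concave and nondecreasing with $\phi(0)=0$. By Lemma 4, $\ell_1$-minimization recovers all $(k+1)$-sparse vectors, and by [11] so does $\Delta_J$. It therefore returns the vector $x'$ of Lemma 2, and $D(J)\ge(1-o(1))\sqrt{N/m}$. A potential which damps perfectly can thus be neither convex nor concave in $|z_i|$. This gives a precise form to the selectivity principle of [2].

(ii) The obstruction is not one of computational complexity. For $r\ge4\eta\sqrt{N/m}$, thresholding the vector $u$ in (13) at $r/2$ identifies $S$. Minimizing $\|z|_{S^c}\|$ over $\mathcal F(y)$ then damps perfectly, as in the two-stage methods of [2]. Theorem 2 shows that a single symmetric convex program cannot replace this selection step. Nor can symmetry be dropped from Remark 2, since the second stage is itself convex.

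(iii) We have treated worst-case noise bounded in $\ell_2$. For random noise independent of the encoder, even $\ell_1$-minimization behaves quite differently [13]. The classes $\mathcal S^p_{\eta,k,r}$ with $p<2$ and the critical case $\vartheta=1$ are not covered here.
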